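# The Price of Task Similarity: Estimating Kendall's Correlation from Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-aware transfer Bayesian optimization weights a source task by its Kendall correlation $\tau$ with the target. With exact evaluations, $O(\delta\epsilon^{-2})$ random points estimate $\tau$ to accuracy $\epsilon\le\delta$ whenever $|\tau|\ge1-\delta$. We determine what remains of this guarantee under Gaussian noise of fixed variance. The source is known. The target is an $L$-Lipschitz function on $[0,1]^d$, $d\ge2$, whose values have density at most $M$, with $LM/d$ above an absolute constant. At constant confidence and for $\epsilon\le\delta/32$, the optimal number of sequential evaluations is $\Theta(\epsilon^{-2}\log^2(\delta/\epsilon))$, so high correlation helps only inside a logarithm. For fixed $\delta$, designs chosen in advance need $\Theta(\epsilon^{-5/2})$ evaluations, and i.i.d. or Latin hypercube designs need $\epsilon^{-(d+2)+o(1)}$. The upper bounds hold for every source without ties, and the matching lower bounds hold for a linear source.

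## 1. Introduction

Transfer Bayesian optimization must decide how far to trust each source task, and several methods make this decision by comparing rankings (Feurer et al., 2018; Li et al., 2022). RA-TBO (Anonymous) uses the absolute Kendall correlation as the transfer weight and supports it with two results. Its Theorem 5.1 bounds the probability of an estimation error $\epsilon$ from $n$ i.i.d. observations by

$$2\exp\left(-\frac{n\epsilon^2}{8(1-\tau^2)+C\epsilon}\right).\tag{1}$$

Its Theorem 5.2 shows, under growth conditions, that correlation near one places the source optimizer near the target optimizer. Together they suggest that the most useful sources are the cheapest to recognize.

Under observation noise, which the RA-TBO surrogate allows, these results concern different coefficients. The first concerns the noisy observations, and the second concerns the target function. When source and target coincide, the second coefficient equals one, while the first tends to zero as the noise grows. We ask how well any method can estimate the second coefficient, and hence how far (1) can be carried into the noisy setting.

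Our contributions are listed below. They assume a Lipschitz target with bounded value density (Assumption 3.1) and noise of fixed variance. All lower bounds use the source $g(x)=x_1$.

1. We determine the sequential complexity up to constants, jointly in accuracy, correlation and a wide range of confidence levels. The factor $\delta$ supplied by (1) becomes $\log^2(\delta/\epsilon)$.
2. We show that designs chosen in advance have complexity $\Theta(\epsilon^{-5/2})$ for fixed $\delta$. Adaptivity therefore gives a polynomial saving.
3. We show that the i.i.d. design behind (1) and the Latin hypercube design used to initialize RA-TBO both have exponent $d+2$. This is also the exponent at which they can learn the whole target.

## 2. Related Work

Concentration of the sample Kendall coefficient follows from the theory of U-statistics (Hoeffding, 1963). Kitagawa et al. (2018) study the bias that measurement error causes in rank correlations. Hvarfner et al. (2026) show that the correlation parameter of a multi-task Gaussian process is hard to infer at practical budgets. Our bounds are nonparametric and cover adaptive queries.

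The closest algorithms come from nested simulation, which estimates the probability that a noisily observed mean is positive. Building on Broadie et al. (2011), Giles and Haji-Ali (2019) obtain cost $O(\epsilon^{-2}\log^2(1/\epsilon))$ by adaptive multilevel Monte Carlo. Our sequential estimator applies their method to random pairs and starts at a level set by $\delta$; we claim no further novelty for it. Their nonadaptive $O(\epsilon^{-5/2})$ bound needs smooth densities, and the same analysis gives $O(\epsilon^{-3})$ under a density bound alone. We reach $\epsilon^{-5/2}$ under the weaker condition by reusing points across pairs.

Lower bounds for adaptive sampling of random arms are given by Lee and Valiant (2021), by Wang et al. (2022), and, for convex nested expectations, in arXiv:2612.50848. Our one-arm-at-a-time change of measure is in the spirit of Lee and Valiant. Our random-design bound uses moment matching, as in Lepski et al. (1999).

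Lower bounds for general nested problems do not transfer to Kendall's coefficient, because evaluations are shared among pairs and nearby points have nearby values. We know of no earlier lower bound for our problem beyond the two-point rate $\epsilon^{-2}$.

## 3. Problem Formulation and Background

Let $X,X'$ be independent and uniform on $[0,1]^d$, with $d\ge2$. The source $g$ is a known measurable function with $\mathbb P(g(X)=g(X'))=0$. We estimate

$$\tau(f)=\mathbb E\big[\operatorname{sgn}(g(X)-g(X'))\operatorname{sgn}(f(X)-f(X'))\big].$$

An evaluation at $x$ returns $f(x)+\sigma\xi$, where $\xi$ is a fresh standard normal variable and $\sigma>0$ is known.

**Assumption 3.1** (Regularity). The target $f$ is $L$-Lipschitz and $f(X)$ has density at most $M$. The constants satisfy $LM\ge5\cdot10^5d$.

Without a condition such as the density bound, no finite budget suffices, since shrinking $f$ does not change $\tau(f)$. The condition on $LM$ is used only in lower bounds, and its constant is not optimized. A target is *admissible* if it satisfies Assumption 3.1 and $|\tau(f)|\ge1-\delta$, where $\delta\in(0,1]$ is given. The choice $\delta=1$ imposes no restriction on $\tau$.

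**Designs.** A *sequential* design chooses each point using past observations. A *fixed* design chooses all points in advance, possibly at random and with repetitions. A *random* design evaluates once at each point of an i.i.d. uniform sample or a Latin hypercube sample; our statements cover both cases.

Let $n_{\rm seq}$, $n_{\rm fix}$ and $n_{\rm rand}$ be the smallest budgets with which some method of the given type achieves $\mathbb P(|\hat\tau-\tau(f)|>\epsilon)\le\alpha$ for every admissible $f$. Positive constants $c,C$ depend only on $d,\sigma,L,M$, unless a subscript indicates otherwise.

**Reduction to testing.** All lower bounds use the following standard fact.

**Lemma 3.2** (Two Priors). *Let $\alpha\le1/16$ and $t_0\in\mathbb R$. Suppose that, with probability at least $1-\alpha$ under a prior $\Pi^\pm$, the target is admissible and $\pm(\tau(f)-t_0)>\epsilon$. Then the observation laws $P^\pm$ of any successful method satisfy*

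$$\mathrm{TV}(P^+,P^-)\ge1-4\alpha,\qquad \mathrm{KL}(P^+\|P^-)\ge\tfrac14\log(1/\alpha).$$

*Proof.* The test $\hat\tau>t_0$ errs with probability at most $2\alpha$ under each prior. This gives the first bound. The Bretagnolle–Huber inequality says that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009). Hence $\mathrm{KL}\ge\log(1/(8\alpha))\ge\frac14\log(1/\alpha)$. ∎

## 4. Multilevel Estimation of Task Similarity

### 4.1. Motivation

Ordering two points whose values differ by $h$ takes about $h^{-2}$ evaluations, and a fraction $O(h)$ of pairs are that close. The estimators below therefore treat each scale $h$ separately.

The sequential lower bound shows that the scales cannot share this work. We hide small biases in $J$ base-four digits of the target's values. Their effects on $\tau$ add up. Each bias has zero mean, however, so an evaluation reveals only about as much as it would if a single digit were biased. The resulting loss is a factor $J^2$.

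### 4.2. Sequential Estimator

For a random pair, put $\Delta=\operatorname{sgn}(g(X)-g(X'))(f(X)-f(X'))$, so that $\tau(f)=\mathbb E\operatorname{sgn}\Delta$.

> **Algorithm 1** (Sign estimate $A_\ell$). For $j=0,1,\dots,\ell$:
> 1. Evaluate each point $\lceil2\sigma^24^j\rceil$ fresh times and form the sample estimate $\Delta_j$ of $\Delta$.
> 2. If $|\Delta_j|\ge(\ell-j)2^{-j}$, stop and return $A_\ell=\operatorname{sgn}\Delta_j$.

Starting from $\ell_0=\lceil\log_2(1/\delta)\rceil$, we estimate each term of $\mathbb EA_{\ell_0}+\sum_{\ell_0<\ell\le\ell_1}\mathbb E(A_\ell-A_{\ell-1})$ on its own sample of pairs. The two estimates in a difference use the same pair.

### 4.3. Nonadaptive Estimators

Let $Y_\ell$ and $Y'_\ell$ be averages of $\lceil\sigma^24^\ell\rceil$ evaluations at $X$ and $X'$. Put

$$k_\ell=\operatorname{sgn}(g(X)-g(X'))\operatorname{sgn}(Y_\ell-Y_\ell'),\qquad k_{-1}=0.$$

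At each level $\ell=0,\dots,J$, the fixed design draws $n_\ell=\lceil2\cdot4^J2^{-3\ell/2}\rceil$ fresh points and averages $k_\ell-k_{\ell-1}$ over all their pairs. The estimate is the sum of these averages.

For a random design we return $\tau(\hat f)$, where $\hat f$ averages the observations within each cube of a regular grid and is zero on empty cubes.

## 5. Theoretical Analysis

Throughout, Assumption 3.1 holds and $0<\epsilon\le\delta/32$. **Upper bounds hold for every source $g$ as in Section 3. Lower bounds hold for $g(x)=x_1$.** Each rate is therefore also the worst case over sources.

### 5.1. Sequential Designs

**Theorem 5.1** (Sequential Complexity). *For $\exp(-\epsilon^{-1/3})\le\alpha\le1/16$,*

$$c\,\frac{\log^2(\delta/\epsilon)}{\epsilon^2}\log\frac1\alpha\ \le\ n_{\rm seq}\ \le\ C\,\frac{\log^2(\delta/\epsilon)}{\epsilon^2}\log\frac1\alpha .$$

In this range, the denominator $8(1-\tau^2)+C\epsilon$ of (1) must be replaced by a quantity of order $\log^2(\delta/\epsilon)$. When $\delta/\epsilon$ is constant, the budget rises from order $\epsilon^{-1}$ to order $\epsilon^{-2}$. When $\delta$ is constant, even the parametric rate is out of reach. The proof is in Appendices B–D.

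### 5.2. Fixed Designs

**Theorem 5.2** (Cost of Nonadaptivity). *For $\alpha=1/16$,*

$$c\sqrt\delta\,\epsilon^{-5/2}\le n_{\rm fix}\le C\epsilon^{-5/2}.$$

The exponent does not depend on the dimension. The hard targets place information in pairs of intervals at an unknown offset, and a fixed design must probe enough intervals to meet such pairs by chance. The proof is in Appendices B and E.

### 5.3. Random Designs

**Theorem 5.3** (Cost of Space-Filling Designs). *Let $\alpha=1/16$, and fix $\delta$ and $\gamma>0$. For all sufficiently small $\epsilon$,*

$$c_\gamma\,\epsilon^{-(d+2)+\gamma}\le n_{\rm rand}\le C\epsilon^{-(d+2)}.$$

No bias correction applied to such a sample can avoid the curse of dimensionality on this class. By Theorem 5.2, planned replication does avoid it. The proof is in Appendices B, C and F.

## 6. Conclusion

For Lipschitz targets with bounded value density, noise reduces the benefit of high correlation in sequential estimation to a logarithm, and it separates sequential, fixed and space-filling designs polynomially. These results concern estimation of the transfer weight and are not regret bounds. We leave open the exact dependence on $\delta$ for fixed designs, the subpolynomial factor for random designs, and the rates for smoother targets.

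## A. Table of Notations

| Notation | Description |
|---|---|
| $\epsilon,\ \alpha,\ \delta$ | Accuracy, failure probability, and bound on $1-\lvert\tau\rvert$ |
| $H$ | Side length of a cell in a hard target |
| $a,\ z$ | Known label and hidden value of a cell |
| $N,\ \Gamma$ | Number of possible hidden values, and separation of their two laws |
| $T_i$ | Number of evaluations in cell $i$ |
| $\beta=H/\sigma$ | Signal strength of one evaluation |

## B. Proofs of the Upper Bounds

All three proofs use the consequence of the density bound

$$\mathbb P(|f(X)-f(X')|\le t\mid X)\le2Mt.\tag{2}$$

### B.1. Sequential Designs

Write $\Delta_j=\Delta+e_j$, where $e_j$ is a centered Gaussian independent of $\Delta$ with variance at most $4^{-j}$. A wrong answer at stage $j$ requires $|\Delta|\le|e_j|-(\ell-j)2^{-j}$. By (2),

$$\mathbb P(A_\ell\ne\operatorname{sgn}\Delta)\le C\sum_{j\le\ell}2^{-j}e^{-(\ell-j)^2/2}\le C2^{-\ell}.$$

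Reaching stage $j+1$ requires $|\Delta|\le(\ell-j)2^{-j}+|e_j|$, which has probability at most $C(\ell-j+1)2^{-j}$. That stage costs at most $C4^j$, so $A_\ell$ has expected cost at most $C2^\ell$.

The error bound gives $|\mathbb EA_\ell-\tau|\le C2^{-\ell}$ and $\operatorname{Var}(A_\ell-A_{\ell-1})\le C2^{-\ell}$. At the starting level,

$$\operatorname{Var}A_{\ell_0}\le2(1-|\mathbb EA_{\ell_0}|)\le2\delta+C2^{-\ell_0}\le C2^{-\ell_0}.$$

Take the least $\ell_1\ge\ell_0$ for which the bias bound is at most $\epsilon/2$. The number of levels is then $J\le C\log(\delta/\epsilon)$. Use $\lceil C'J2^{-\ell}\epsilon^{-2}\rceil$ pairs at level $\ell$. For large enough $C'$, the total variance is at most $\epsilon^2/64$, and the expected cost is at most $CJ^2\epsilon^{-2}$.

Abort at sixteen times this cost bound. By Chebyshev's and Markov's inequalities, the run fails with probability at most $1/8$. The median of $O(\log(1/\alpha))$ independent runs proves the upper bound in Theorem 5.1. ∎

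### B.2. Fixed Designs

For $\ell\ge1$, put $E=|Y_\ell-f(X)|+|Y_{\ell-1}-f(X)|$ and define $E'$ likewise. The symmetric kernel $k_\ell-k_{\ell-1}$ vanishes unless $|f(X)-f(X')|\le E+E'$. Given the first point and its observations, this event has probability at most $2M(E+\mathbb EE')$.

The kernel therefore has second moment at most $C2^{-\ell}$, and its conditional mean has second moment at most $C4^{-\ell}$. Both bounds are trivial at $\ell=0$. The variance formula for U-statistics bounds the total variance by

$$C\sum_{\ell\le J}\left(\frac{4^{-\ell}}{n_\ell}+\frac{2^{-\ell}}{n_\ell^2}\right)\le C\sum_{\ell\le J}\left(4^{-J}2^{-\ell/2}+16^{-J}4^\ell\right)\le C4^{-J}.$$

The means telescope to $\mathbb Ek_J$, which is within $C2^{-J}$ of $\tau$ by (2). The cost is at most $C\sum_\ell4^\ell n_\ell\le C2^{5J/2}$. Take $2^{-J}$ to be a sufficiently small constant multiple of $\epsilon$. ∎

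### B.3. Random Designs

Under either design each point is uniform, and any $r\le n$ points with distinct indices have joint density at most

$$\left(\frac{n^r}{n(n-1)\cdots(n-r+1)}\right)^d\le e^{rd}.\tag{3}$$

Use cubes of side $h$, with $1/h$ an integer, and let $n=h^{-d-2}$. The number of points in a cube has mean $h^{-2}$. By the left side of (3) with $r=2$, its variance is at most $Ch^{-2}$. It is therefore below $h^{-2}/2$ with probability at most $Ch^2$. Otherwise the expected value of $|\hat f-f|$ at any point of that cube is at most $Ch$.

If $\hat f$ and $f$ order a pair differently, then $|f(X)-f(X')|$ is at most twice the larger of the two errors. By (2),

$$\mathbb E|\tau(\hat f)-\tau(f)|\le4\,\mathbb E\min\{1,\,4M|\hat f(X)-f(X)|\}\le Ch.$$

Take $h$ to be a sufficiently small constant multiple of $\epsilon$ and apply Markov's inequality. ∎

## C. Construction of Hard Targets

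From now on $g(x)=x_1$. Rescaling $f$ and $\sigma$ together, we may assume $M=37$ and $L\ge12800d$.

**Definition C.1.** Let $N$ be even and $\Gamma>0$. An *$(N,\Gamma)$-pair* consists of two laws $Q^\pm$ for an integer label $a$ and a value $z\in\{0,1/N,\dots,1-1/N\}$ such that:

1. The label has the same law under both, and its probabilities are multiples of $1/N$.
2. Each value has probability at most $2/N$.
3. $t(Q^+)-t(Q^-)\ge\Gamma$, where $t(Q)=\mathbb E[\operatorname{sgn}(a-a')\operatorname{sgn}(z-z')]$ for two independent draws from $Q$.
4. Some coupling has $a^+=a^-$ and $\mathbb E|z^+-z^-|\le4\Gamma$.

We turn any such pair into two priors on Lipschitz targets.

### C.1. The Profile of One Cell

Let $\kappa=1/(3200d)$. Let $\varphi_z$ be the piecewise linear function through

$$(0,0),\qquad\Big(\kappa,\frac{1+z}3\Big),\qquad\Big(1-\kappa,\frac{1+z+1/N}3\Big),\qquad(1,1).$$

For $u=(u_1,u_\perp)\in[0,1]^d$, define

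$$\omega=\min\{1,\operatorname{dist}(u_\perp,\partial[0,1]^{d-1})/\kappa\},\qquad F_z(u)=(1-\omega)u_1+\omega\,\varphi_z(u_1).$$

The function $F_z$ takes values in $[0,1]$, equals $u_1$ on the boundary, and is $(2/\kappa)$-Lipschitz. It is affine in $z$, with coefficient in $[0,1/3]$. Call $\mathcal C=[\kappa,1-\kappa]^d$ the *core*. Let $U,U'$ be uniform on the cube, independent of each other and of all labels and values.

**Lemma C.2.** *(a) Suppose each value of $z$ has probability at most $4/N$. Then $F_z(U)$ has density at most $37$, and the part of its law coming from $\{U\notin\mathcal C\}$ has density at most $74d\kappa$.*

*(b) Put $t_F(Q)=\mathbb E[\operatorname{sgn}(a-a')\operatorname{sgn}(F_z(U)-F_{z'}(U'))]$. Every $(N,\Gamma)$-pair satisfies $t_F(Q^+)-t_F(Q^-)\ge\Gamma/2$.*

*Proof.* (a) Fix $u_\perp$. The map $u_1\mapsto F_z(u)$ is increasing. On the two outer pieces its slope is at least $1$, so these contribute density at most $1$.

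The middle piece is mapped linearly onto an interval containing $(1+z)/3$, of length $\lambda=(1-\omega)(1-2\kappa)+\omega/(3N)\ge1/(3N)$. A given point lies in this interval for at most $6\lambda N+1\le9\lambda N$ values of $z$. The middle piece thus contributes at most $9\lambda N\cdot(4/N)/\lambda=36$.

The event $\omega<1$ has probability at most $2(d-1)\kappa$. When $\omega=1$, the outer slopes are at least $1/(3\kappa)$. The density outside the core is therefore at most $74(d-1)\kappa+3\kappa\le74d\kappa$.

(b) On the core, different values of $z$ occupy intervals ordered as the values are, and equal values give mean sign zero. The event $U,U'\in\mathcal C$ therefore contributes $(1-2\kappa)^{2d}t(Q)$ to $t_F(Q)$. Its contribution to the difference is at least $3\Gamma/4$.

On the complementary event, replace the two draws one at a time using property 4. Replacing $z^+$ by $z^-$ changes the sign only if $F_{z'}(U')$ falls in an interval of length at most $|z^+-z^-|/3$, determined by $(z^+,z^-,U)$. By (a), this happens together with $U\notin\mathcal C$ with probability at most $2d\kappa\cdot37\cdot4\Gamma/3$. The same bound holds together with $U'\notin\mathcal C$. There are two replacements, each changing the integrand by at most $2$. The total loss is at most $4\cdot148d\kappa\cdot4\Gamma/3\le\Gamma/4$. ∎

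### C.2. Assembling the Cells

Let $m$ be a multiple of $N$ with $m\Gamma\delta\ge384$. Put $H=1/m$, $\theta=\delta/8$ and $s=x_1-\theta x_2$. Then $H\le\Gamma\theta/48\le\theta$.

In the coordinates $(s,x_2,\dots,x_d)$, the region $0\le s\le1/2$ of the domain is the box $[0,1/2]\times[0,1]^{d-1}$, and volume is preserved. Divide this box into cubic *cells* of side $H$. The cells with $s\in[bH,(b+1)H]$ form *band* $b$. The $m$ intervals of $x_2$ define the *rows*.

Give the rows nondecreasing labels whose frequencies equal the common label law. Under $\Pi^\pm$, each cell $i$ independently draws $z_i$ from $Q^\pm$ conditioned on the label of its row. On a cell $i$ of band $b$, with rescaled local coordinate $u$, set

$$f(x)=H\big(b+F_{z_i}(u)\big).$$

Outside the box, set $f=s$.

**Proposition C.3** (Embedding). *There is a number $t_0$ such that, with probability at least*

$$1-2e^{-\Gamma^2m^2/8192}-mNe^{-2m/(3N)}\tag{4}$$

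*under $\Pi^\pm$, the target is admissible and $\pm(\tau(f)-t_0)\ge H\Gamma/32$. An evaluation in cell $i$ can be simulated from one draw of $\mathcal N(\beta z_i,1)$, where $\beta=H/\sigma$. Evaluations outside the cells carry no information.*

*Proof.* **Admissibility.** The target equals $s$ on cell boundaries, so it is continuous and $(4/\kappa)$-Lipschitz. It maps every slab $bH\le s\le(b+1)H$ into $[bH,(b+1)H]$. A discordant pair must therefore have $|x_1-x_1'|\le\theta+H$. Hence $1-\tau(f)\le4(\theta+H)\le\delta$.

A band has $q=m^{d-1}\ge m$ cells. The number of them that draw a given value is a sum of independent indicators with mean at most $2q/N$. By Chernoff's bound, it exceeds $4q/N$ with probability at most $e^{-2q/(3N)}$. If this happens for no band and no value, Lemma C.2(a), applied to the empirical law of $z$ in each band, bounds the density of $f(X)$ by $37$ on $[0,1/2]$. Elsewhere the density is at most $1$.

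**Separation.** Only pairs within one band contribute a random term to $\tau(f)$. Call rows $j,j'$ *far* if $|j-j'|\ge1+1/\theta$. At most a fraction $3H/\theta$ of row pairs are not far.

For points of one band in far rows, $\operatorname{sgn}(x_1-x_1')=\operatorname{sgn}(j-j')$ and the two cell values are independent. If the labels differ, this sign equals $\operatorname{sgn}(a-a')$. If they agree, the sign of $f(x)-f(x')$ averages to zero over the two cells and their values. The expected contribution of each band is thus within $6H^3/\theta$ of $H^2t_F(Q^\pm)$. Summing over the $m/2$ bands gives

$$\mathbb E^+\tau-\mathbb E^-\tau\ge\frac H2\left(\frac\Gamma2-\frac{12H}\theta\right)\ge\frac{H\Gamma}8.$$

Let $t_0$ be the midpoint of the two means. There are at most $H^{-d}$ cells, and changing one value changes $\tau$ by at most $4H^{d+1}$. By the bounded differences inequality, a deviation above $H\Gamma/32$ has probability at most $2\exp(-\Gamma^2m^d/8192)$. This proves (4).

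**Simulation.** In cell $i$ we have $f(x)=f_0(x)+w(x)Hz_i$, where $f_0$ and $w\in[0,1/3]$ are known. If $Y\sim\mathcal N(\beta z_i,1)$ and $\xi$ is an independent standard normal, then $f_0+\sigma wY+\sigma\sqrt{1-w^2}\,\xi$ has the law of an evaluation. ∎

## D. Proof of the Sequential Lower Bound

### D.1. Bounded Ratio $\delta/\epsilon$

Compare the targets $x_1$ and $x_1+6\epsilon x_2$. The first has $\tau=1$. The second has

$$1-\tau=\mathbb P\big(|X_1-X_1'|<6\epsilon|X_2-X_2'|\big)=4\epsilon-6\epsilon^2\in(2\epsilon,\delta).$$

Both are admissible, and each evaluation adds at most $18\epsilon^2/\sigma^2$ to the divergence. Lemma 3.2 gives $n_{\rm seq}\ge c\epsilon^{-2}\log(1/\alpha)$. This proves the lower bounds in Theorems 5.1 and 5.2 whenever $\delta/\epsilon$ is at most any prescribed constant.

### D.2. Biased Digits

Let $N=4^J$, $r_\ell=4^\ell/(8N)$ and $(v_0,v_1,v_2,v_3)=(2,-3,0,1)$. Note that

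$$\sum_kv_k=\sum_kkv_k=0,\qquad\sum_{\ell\le J}r_\ell\le\frac16.\tag{5}$$

Under $Q^\pm$, draw independent digits with $\mathbb P(\zeta_\ell=k)=(1\pm r_\ell v_k)/4$, and put

$$z=\sum_{\ell=1}^J\zeta_\ell4^{-\ell},\qquad a=\sum_{\ell=1}^J2^{J-\ell}\,\mathbb I(\zeta_\ell\ne2).$$

**Lemma D.1.** *These laws form an $(N,\Gamma)$-pair with $\Gamma=J/(4N)$.*

*Proof.* Property 1 holds because $v_2=0$. Property 2 holds because $\prod_\ell(1+3r_\ell)\le e^{1/2}<2$.

For property 4, couple each digit maximally. This preserves the event $\zeta_\ell=2$, and the two digits differ with probability $3r_\ell/2$. Hence $\mathbb E|z^+-z^-|\le\sum_\ell\frac92r_\ell4^{-\ell}\le J/N$.

For property 3, consider the first position $\ell$ at which two draws differ. It determines $\operatorname{sgn}(z-z')$. If neither digit is $2$, then $\operatorname{sgn}(a-a')$ depends on later digits and has mean zero. If the digits are $2$ and $k$, the product of signs is $\operatorname{sgn}(k-2)$.

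Two draws agree at position $j$ with probability $c_j=(4+14r_j^2)/16\ge1/4$, which is the same under both laws. Therefore

$$t(Q^\pm)=\sum_{\ell=1}^J\Big(\prod_{j<\ell}c_j\Big)\frac{-1\pm2r_\ell}8,\qquad t(Q^+)-t(Q^-)\ge\sum_{\ell=1}^J4^{1-\ell}\frac{r_\ell}2=\frac J{4N}.\qquad∎$$

### D.3. The Information Does Not Grow with the Number of Digits

**Lemma D.2** (Adaptive Information Bound). *Let the cells have arbitrary known labels and independent values drawn from the conditional laws of Section D.2. Suppose a method takes at most $n$ draws from the laws $\mathcal N(\beta z_i,1)$, choosing the cells adaptively. Then*

$$\mathrm{KL}(P^+\|P^-)\le484\,\beta^2n/N^2.$$

*Proof.* Condition on the method's internal randomness. Let $T_i$ and $S_i$ be the number and the sum of the observations from cell $i$. Define

$$\mathcal L_i(y)=\exp(\beta S_iy-\beta^2T_iy^2/2),\qquad W_i=S_i-\beta T_iz_i,\qquad R_i=\beta(\sqrt{T_i}+|W_i|).$$

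The likelihood of the transcript is $\prod_i\mathcal L_i(z_i)$ times a factor that does not involve the values. Each observation adds $1$ in expectation to $\sum_iW_i^2$. Hence

$$\mathbb E^+\sum_iR_i^2\le4\beta^2n.\tag{6}$$

**Revealing digits.** After the experiment ends, we reveal some leading digits of each value. This can only increase the divergence. Drop the index $i$, let $z^{(\ell)}$ be $z$ truncated to $\ell$ digits, and put

$$G_\ell=\beta\big(\sqrt T+|S-\beta Tz^{(\ell)}|\big).$$

Let $D$ be the first $\ell\in\{0,\dots,J-1\}$ with $G_\ell\le4^\ell$, and let $D=J$ if there is none. Reveal the first $D$ digits.

We have $G_\ell\le R+\beta^2T4^{-\ell}\le R+R^24^{-\ell}$, so the stopping condition holds whenever $4^\ell\ge2R$. If $D<J$, then also $\beta\sqrt T\le4^D$. Consequently,

$$D\ge1\ \Rightarrow\ 4^D<8R,\qquad\qquad D<J\ \Rightarrow\ G_D\le2R.\tag{7}$$

Given the transcript, the decision to stop depends only on digits already revealed. The log-likelihood ratio of the enlarged observation is therefore $\sum_i\Lambda_i$, where

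$$\Lambda=\log\frac{\pi^+(\zeta_1,\dots,\zeta_D)}{\pi^-(\zeta_1,\dots,\zeta_D)}+\log\frac{\int\mathcal L\,d\pi^+(\cdot\mid\zeta_1,\dots,\zeta_D)}{\int\mathcal L\,d\pi^-(\cdot\mid\zeta_1,\dots,\zeta_D)}.\tag{8}$$

Here $\pi^\pm$ is the cell's prior given its label. Under $\pi^\pm$ the digits are independent. Each is either fixed at $2$ or has probabilities $(1\pm r_\ell v_k)/3$ on $\{0,1,3\}$.

**The revealed digits.** Since $3r_\ell\le3/8$, the log-ratio of the two probabilities of any digit is at most $7r_\ell$ in absolute value. By (7), the first term of (8) is at most $\frac76\,4^D/N\le10R/N$ in absolute value when $D\ge1$. It vanishes when $D=0$. Applying the same digit bound to all positions gives $|\Lambda|\le7/6$.

**The hidden digits.** The second term of (8) vanishes if $D=J$. Otherwise let $I=[z^{(D)},z^{(D)}+4^{-D}]$. On $I$,

$$|(\log\mathcal L)'|\le\beta|S-\beta Tz^{(D)}|+\beta^2T4^{-D}\le G_D,\qquad0\le-(\log\mathcal L)''\le G_D^2.$$

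Because $G_D4^{-D}\le1$, it follows that $\sup_I\mathcal L\le e\inf_I\mathcal L$ and $\sup_I|\mathcal L''|\le eG_D^2\inf_I\mathcal L$.

Change the laws of the hidden digits from $+$ to $-$ one at a time. By (5), the constant and linear terms of the Taylor expansion cancel. Since $\sum_k|v_k|k^2=12$, changing digit $\ell$ moves the integral by at most $4r_\ell16^{-\ell}\sup_I|\mathcal L''|$. Summing over $\ell>D$ bounds the absolute value of the second term by

$$\frac{eG_D^24^{-D}}{6N}\le\frac{eG_D}{6N}\le\frac RN.$$

Altogether, $|\Lambda_i|\le11R_i/N$.

**From first to second moments.** Consider the prior that uses $\pi^-$ in cell $i$ and $\pi^+$ in all other cells. The likelihood ratio of its enlarged observation to that under $\Pi^+$ is $e^{-\Lambda_i}$. Hence $\mathbb E^+e^{-\Lambda_i}=1$ for each $i$ separately. Since $x+e^{-x}-1\le x^2$ for $|x|\le7/6$,

$$\mathrm{KL}\le\sum_i\mathbb E^+\big[\Lambda_i+e^{-\Lambda_i}-1\big]\le\sum_i\mathbb E^+\Lambda_i^2\le\frac{121}{N^2}\,\mathbb E^+\sum_iR_i^2.$$

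Now apply (6). ∎

### D.4. Choice of Parameters

By Section D.1, we may assume that $\rho=\delta/\epsilon$ exceeds a large constant. In particular, $\epsilon\le1/\rho$ is small. Choose $N=4^J\in(\rho^{1/4}/4,\rho^{1/4}]$ and $\Gamma=J/(4N)$. Let $m$ be the largest multiple of $N$ not exceeding $\Gamma/(64\epsilon)$. Then

$$m\ge\frac J{512N\epsilon},\qquad m\Gamma\delta\ge\frac{\sqrt\rho}{2048}\ge384,\qquad\frac mN\ge\frac{\epsilon^{-1/2}}{512},\qquad\frac{H\Gamma}{32}\ge2\epsilon.$$

The failure probability in (4) is at most $C\epsilon^{-2}e^{-c\epsilon^{-1/2}}\le e^{-\epsilon^{-1/3}}\le\alpha$. Proposition C.3 and Lemmas 3.2 and D.2 now give

$$\frac14\log\frac1\alpha\le\frac{484\,n}{\sigma^2m^2N^2}\le\frac{Cn\epsilon^2}{J^2}.$$

Since $J\ge c\log(\delta/\epsilon)$, Theorem 5.1 follows. ∎

## E. Proof of the Fixed-Design Lower Bound

By Section D.1, we may assume that $\delta/\epsilon$ is large. The targets here depend only on $x_1$. Put

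$$B=\lceil2/\delta\rceil,\qquad K=\lfloor1/(1200B\epsilon)\rfloor,\qquad H=1/(6KB).$$

Then $200\epsilon\le H\le400\epsilon$ and $K\ge c\delta/\epsilon$. Divide $[0,1]$ into $B$ blocks, each made of $6K$ cells of length $H$.

**Construction.** Fix an offset $k\in\{K+1,\dots,2K\}$. Start from a continuous function with slope $+1$ on the first $k$ cells of each block, slope $-1$ on the next $k$, and slope $+1$ on the rest. Since $6K-2k\ge k$, the ranges of different blocks have disjoint interiors.

For $1\le i\le K$, cells $i$ and $i+2k$ of a block have the same range; call them *partners*. Reparametrize the function on these two cells, keeping it increasing with the same endpoint values. Do this so that its value at a uniform point, rescaled to $y\in[0,1]$, has densities

$$1+\tfrac12\eta\cos2\pi y\qquad\text{and}\qquad1+\tfrac12\eta'\sin2\pi y$$

on the two cells, respectively. Under $\Pi^\pm$, the signs $\eta$ are independent and uniform across the $KB$ partner pairs, and $\eta'=\pm\eta$.

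Every such target is $2$-Lipschitz and has value density at most $4$. Discordant pairs lie in one block, so $1-\tau\le2/B\le\delta$. All these targets are admissible.

**Separation.** Only cells with a common range interact through the signs. Each such range is shared by two partners and one descending cell. Using

$$\iint_{[0,1]^2}\operatorname{sgn}(y'-y)\cos(2\pi y)\sin(2\pi y')\,dy\,dy'=\frac1{2\pi},$$

we obtain

$$\tau(f)=t_0+\sum_{\rm partners}\Big(c_1\eta+c_2\eta'+\frac{H^2}{4\pi}\eta\eta'\Big),\qquad|c_1|,|c_2|\le CH^2,$$

where $t_0$ does not depend on the signs. Thus $\mathbb E^\pm\tau=t_0\pm H/(24\pi)$ and $\operatorname{Var}^\pm\tau\le CH^3$. Since $H/(24\pi)>2\epsilon$ and $\epsilon$ is small, Chebyshev's inequality verifies the hypothesis of Lemma 3.2 for every offset $k$.

**Information.** Condition on the design. For a reparametrized cell $i$, write the density of its observations given its sign $\eta$ as $(1+\eta\phi_i)\bar p_i$, where $\bar p_i$ is the average over the two signs. Let $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The two versions of the target differ by at most $H$ on the cell, so

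$$\int\phi_i^2\bar p_i\le\mathsf h^2\big((1+\phi_i)\bar p_i,(1-\phi_i)\bar p_i\big)\le\frac{T_iH^2}{2\sigma^2}.$$

The last step uses $\mathsf h^2\le\mathrm{KL}$.

Under $\Pi^\pm$, partners $i,i'$ have joint observation density $(1\pm\phi_i\phi_{i'})\bar p_i\bar p_{i'}$. We have $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$, and $\mathsf h^2$ is subadditive over products. Averaging over the design gives

$$\mathsf h^2(P^+,P^-)\le\frac{H^4}{2\sigma^4}\,\mathbb E\sum_{\rm partners}T_iT_{i'}.$$

Two cells are partners for at most one offset. Since the design does not depend on the target, some offset makes the last expectation at most $n^2/K$. Lemma 3.2 requires $\mathsf h\ge\mathrm{TV}\ge3/4$. Hence $n\ge c\sqrt K/H^2\ge c\sqrt\delta\,\epsilon^{-5/2}$. ∎

## F. Proof of the Random-Design Lower Bound

Fix an odd $k>\max\{d,d/\gamma\}$. Put $N=2k+2$ and

$$v_j=(-1)^{j+1}\binom kj2^{-k-1},\qquad V_j=\sum_{i\le j}v_i=(-1)^{j+1}\binom{k-1}j2^{-k-1}\qquad(0\le j\le k).$$

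Then $|v_j|\le1/2$, and $\sum_jv_jj^r=0$ for $0\le r<k$. Let the label be a fair bit.

- Given $a=1$, set $z=2j/N$ with probability $(1\pm v_j)/(k+1)$.
- Given $a=0$, let $z$ be uniform on $\{(2j+1)/N:j=0,2,\dots,k-1\}$.

Properties 1 and 2 of Definition C.1 are immediate. For properties 3 and 4, direct calculation and the monotone coupling give

$$t(Q^+)-t(Q^-)=\frac2{(k+1)^2}\sum_{j\text{ even}}(-2V_j)=\frac2{N^2},\qquad\mathbb E|z^+-z^-|=\frac1N\sum_j\frac{2|V_j|}{k+1}=\frac1{N^2}.$$

This is an $(N,\Gamma)$-pair with $\Gamma=2/N^2$. Let $m$ be the largest multiple of $N$ not exceeding $\Gamma/(64\epsilon)$. For small $\epsilon$, we have $H\le C_k\epsilon$, and Proposition C.3 verifies the hypothesis of Lemma 3.2.

Condition on the design. The simulated observations in a cell have a sufficient statistic with law $\mathcal N(\lambda z,1)$, where $\lambda=\beta\sqrt{T_i}$. Let $p_\pm$ be its two mixture densities. They coincide for label $0$, so consider label $1$.

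If $\lambda\le1$, Taylor's theorem and the vanishing moments give

$$|p_+(y)-p_-(y)|\le C_k\lambda^k(1+|y|)^ke^{-y^2/2+|y|},\qquad p_-(y)\ge c\,e^{-y^2/2-|y|}.$$

Hence $\mathrm{KL}(p_+\|p_-)\le\int(p_+-p_-)^2/p_-\le C_k\lambda^{2k}$. If $\lambda>1$, the same bound on the divergence follows from $p_+/p_-\le3$.

Each cell has volume $H^d$. By (3), the $r$-th factorial moment of $T_i$ is at most $(e^dnH^d)^r$, so $\mathbb ET_i^k\le C_k(1+nH^d)^k$. Summing over at most $H^{-d}$ cells gives

$$\mathrm{KL}(P^+\|P^-)\le C_kH^{2k-d}(1+nH^d)^k.$$

Lemma 3.2 requires the left side to be at least $\log2$. For small $\epsilon$, this forces

$$n\ge c_kH^{-(d+2)+d/k}\ge c_\gamma\,\epsilon^{-(d+2)+\gamma},$$

which completes the proof of Theorem 5.3. ∎
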